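# Graph Neural Tangent Kernel: Learning, Transfer and Memorization on Large Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph neural tangent kernel (GNTK) governs the training of wide graph neural networks (GNNs). On dense graphs it is known to converge, but this controls only bounded training times and the leading eigenvalues. We analyze long training times and the bulk of the spectrum for deep ReLU GNNs on any locally convergent sequence of sparse graphs with continuous node features. One number per node decides the outcome: the count $D$ of input coordinates in its receptive field. Training on a single $n$-node graph learns the Bayes predictor, which transfers to arbitrarily larger graphs. Nodes of dimension $D$ are then memorized at time $n^{1+1/D}$, and under label noise optimal transfer to such nodes is lost at that same scale. The training loss is therefore an explicit staircase in $\log t/\log n$. The GNTK spectrum splits into bands of order $n^{-1-1/D}$, whose masses follow the distribution of neighborhood sizes. On graphs sampled from a graphon with degree $d$, there is a single step, near $n\sqrt d$, which the graphon kernel does not predict.

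## 1. Introduction

Social networks, citation networks and recommender systems produce graphs on which training a graph neural network (GNN) is expensive. A common remedy is to train on a smaller graph of the same kind. This raises two questions. Does the trained model solve the task on the large graph? And what does the small training run reveal about a large one?

For wide networks these are questions about a kernel. At infinite width, gradient descent follows a linear equation driven by the neural tangent kernel (Jacot et al., 2018), whose graph version is the GNTK (Du et al., 2019). The eigenvalues of the kernel set the speed at which each component of the labels is fitted.

Krishnagopal and Ruiz (2023) showed that, at fixed weights, GNTKs and their eigenvalues converge when dense graphs converge to a graphon. They proposed using a moderate graph both to fit the predictor and to infer the learning dynamics on a large one. They left open the extension to other graph models, and the relation between the spectrum of the graph and that of the GNTK.

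There is a further gap. Convergence of the kernel controls a fixed number of eigenvalues and a bounded training time. Learning a general target takes a time that grows with the graph, and fitting noisy labels involves all $n$ eigenvalues. This paper treats that regime.

### 1.1 Contributions

Our main result (Thm. 5.1) concerns any sparse graph sequence with a local limit, with short cycles and unbounded degrees allowed. A wide ReLU GNN trained on one graph reaches the best prediction possible from its receptive field, on the training graph and on any larger graph with the same limit. The target need not be smooth. Nodes are subsequently memorized in decreasing order of receptive field size. The thresholds are sharp, with no logarithmic gap.

We then determine the bulk spectrum of the GNTK and locate its eigenvectors (Thm. 5.3). The orders of the eigenvalues are set by the distribution of neighborhood sizes. They are not a function of the adjacency spectrum.

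Lastly, we treat graphs sampled from a graphon (Thm. 5.4). In the dense case, for targets that the graphon network can represent, transfer succeeds up to time $n^{3/2-\varepsilon}$, and the labels are memorized by time $n^{3/2+\varepsilon}$.

## 2. Related Work

**Neural tangent kernels.** For independent samples in a fixed dimension, ReLU tangent kernels behave like Sobolev kernels (Bietti and Bach, 2021). In that setting early stopping is consistent (Raskutti et al., 2014), while fitting the noise is not (Rakhlin and Zhai, 2019; Haas et al., 2023). Mallinar et al. (2022) and Barzilai and Shamir (2024) study the resulting excess risk. Our exponent $1+1/D$ is the Sobolev exponent of this literature. On a graph, however, the samples overlap and occupy pieces of possibly infinitely many dimensions, all coupled by one kernel. We identify these dimensions and show that each keeps its own time scale.

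**Graph limits and size generalization.** Transferability of a fixed GNN is known for graphons and random graphs (Ruiz et al., 2020; Keriven et al., 2020) and for graphops (Le and Jegelka, 2023). Amran et al. (2026) prove approximation and generalization results that cover sparse graphs. On the training side, Alimohammadi et al. (2023) use local limits to compare training on subgraphs with training on the whole graph, and Yan et al. (2026) prove convergence of gradients for graph neural ODEs.

Two works are closest to our learning result. Keriven and Viegas (2026) bound the excess risk of empirical risk minimizers on a single graph; their GNN examples with random edges require at least logarithmic degrees. Baranwal et al. (2023) show that message passing can represent the locally optimal classifier in sparse block models. We show that training finds the locally optimal predictor for general local limits, and we determine how long it keeps it.

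**Proof techniques.** We borrow three ideas. Diagonal dominance of entrywise powers of a Gram matrix was used for smallest eigenvalues by Oymak and Soltanolkotabi (2020) and Nguyen and Mondelli (2020). Treating neighborhoods as measures on compact spaces follows Böker et al. (2023). Coloring dependent samples into independent classes follows Janson (2004).

## 3. Graph Neural Networks and Sparse Graph Limits

Let $G_n$ be a simple undirected graph on $n$ nodes. Node $v$ has features $x_v\in[-1,1]^p$ and a label $y_v\in[-1,1]$. We write $B_R(v)$ for the set of nodes within distance $R$ of $v$.

### 3.1 Graph Neural Networks

Let $S_{vu}=1/(1+\deg v)$ if $u$ is adjacent to $v$, and $S_{vu}=0$ otherwise. Let $X$ be the feature matrix and $\sigma$ the ReLU. The GNN of width $F$ has a nodewise input layer followed by $L\ge1$ graph convolutions:
$$
U_0=XH_0+\mathbf 1b_0^\top,\qquad
U_l=\frac{\sigma(U_{l-1})H_{l,0}+S\,\sigma(U_{l-1})H_{l,1}}{\sqrt F}+\mathbf 1b_l^\top .
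$$
Its output is $\sigma(U_L)h/\sqrt F$ minus the initial value of this vector. All parameters start as independent standard Gaussians, and all are trained.

The *receptive field* $\tau_v$ is the union of all walks of length at most $L$ from $v$. It is rooted at $v$, carries its node features, and is taken up to isomorphism. The output at $v$ depends only on $\tau_v$. The *shape* of $\tau_v$ is the rooted graph without features, and its *dimension* is
$$D(\tau_v)=p\,|B_L(v)|.$$

### 3.2 Sparse Graph Limits

The graphs $G_n$ are deterministic, the data are random, and $o$ denotes a uniformly random node.

**Assumption 3.1.**

1. For each fixed radius $R$, the sizes $|B_R(o)|$ are tight as $n\to\infty$.
2. The nodes carry independent random variables $\omega_v$. The feature $x_v$ is a function of $\omega_v$, and has a density bounded by a constant. For some fixed $R\ge L$, the label $y_v$ is a function of $(\omega_u)_{u\in B_R(v)}$. These laws and functions may depend on $v$ and $n$.
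3. The law of $(\tau_o,y_o)$ converges in total variation to that of a pair $(\tau,y)$.

For example, let the nodes have hidden types from a countable set, and let the typed graphs converge in the sense of Benjamini and Schramm (2001). Draw $\omega_v$ according to the type, with bounded feature densities, and compute labels by any measurable rule of finite range. Then Assumption 3.1 holds, because weak convergence on the countable set of typed balls is convergence in total variation. Random graphs that converge locally in probability are covered by conditioning on the graph and the types.

Let $\mu$ be the law of $\tau$, and let $\mathcal D$ be the set of values that $D(\tau)$ takes with positive probability. The *Bayes predictor* $f^\star(\tau)=\mathbb E[y\mid\tau]$ has the least squared error among all functions of the receptive field.

## 4. Graph Neural Tangent Kernel

### 4.1 The Kernel

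We write the infinite-width kernel (Du et al., 2019; Yang and Littwin, 2021) through its feature map. On a separable Hilbert space, let $g$ be the centered Gaussian process with $\mathbb E\,g(Z)g(Z')=\langle Z,Z'\rangle$. Define two elements of $L^2$ by $\phi(Z)=\sigma(g(Z))$ and $\phi'(Z)=\mathbf 1\{g(Z)>0\}$. Set $Z_0(v)=\Psi_0(v)=(1,x_v)$ and
$$
\begin{aligned}
Z_l(v)&=\Big(1,\ \phi(Z_{l-1}(v)),\ \sum_uS_{vu}\,\phi(Z_{l-1}(u))\Big),\\
\Psi_l(v)&=\Big(Z_l(v),\ \phi'(Z_{l-1}(v))\otimes\Psi_{l-1}(v),\ \sum_uS_{vu}\,\phi'(Z_{l-1}(u))\otimes\Psi_{l-1}(u)\Big),\\
\Phi_v&=\Phi(\tau_v)=\big(\phi(Z_L(v)),\ \phi'(Z_L(v))\otimes\Psi_L(v)\big).
\end{aligned}\tag{1}
$$
The GNTK is $\Theta(\tau,\tau')=\langle\Phi(\tau),\Phi(\tau')\rangle$. Its Gram matrix on $G_n$ is $K=[\Theta(\tau_u,\tau_v)]_{u,v}$. Its integral operator on $L^2(\mu)$ is $\Theta_\mu$.

### 4.2 Training Dynamics

We identify a vector $f$ with the function $\langle f,\Phi(\cdot)\rangle$. At infinite width, gradient flow on half the mean squared error is
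$$
\dot f_t=\frac1n\sum_v\big(y_v-f_t(\tau_v)\big)\Phi_v,\qquad f_0=0. \tag{2}
$$
All our results concern (2). The training residual is $e^{-tK/n}y$, and the training loss is $\ell_n(t)=\frac1n|e^{-tK/n}y|^2$. We allow $t=\infty$, which is unregularized kernel regression.

## 5. Graph NTK Learns the Bayes Predictor, Then Memorizes

Define the *critical times*
$$T_D=n^{1+1/D}.$$
A sequence $t_n$ is *noncritical* if, for each $D\in\mathcal D$, the ratio $t_n/T_D$ tends to $0$ or to $\infty$.

The test graph has $N$ nodes and independent data, and comes from any sequence satisfying Assumption 3.1 with the same limit. Here $N\to\infty$ at any rate relative to $n$. Let $\tau'$ be the receptive field of a uniformly random test node.

We call the labels *noisy* if $\operatorname{Var}(y_v\mid\text{all features and all other labels})$ is bounded below by a positive constant. Flipping binary labels independently with a fixed probability in $(0,1)$ is one example.

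**Theorem 5.1.** *Under Assumption 3.1, let $t_n\to\infty$ and $D\in\mathcal D$. Limits of random quantities are in probability.*

*(a) Learning and transfer. Let $t_n$ be noncritical, and let $A$ be the set of receptive fields whose dimension $D'\in\mathcal D$ satisfies $t_n/T_{D'}\to0$. Then*
$$\big(f_{t_n}(\tau')-f^\star(\tau')\big)\mathbf 1\{\tau'\in A\}\to0,$$
*and the same holds with the training node $\tau_o$ in place of $\tau'$. Moreover,*
$$\ell_n(t_n)\to\mathbb E\big[\operatorname{Var}(y\mid\tau)\,\mathbf 1\{\tau\in A\}\big].$$

*(b) Memorization. If $t_n/T_D\to\infty$, then $\big(f_{t_n}(\tau_o)-y_o\big)\mathbf 1\{D(\tau_o)=D\}\to0$.*

*(c) Sharpness. If the labels are noisy and $\liminf t_n/T_D>0$, then for some $c>0$,*
$$\liminf_n\ \mathbb P\big(|f_{t_n}(\tau')-f^\star(\tau')|>c,\ D(\tau')=D\big)>0.$$

The proof is in Appendix C. Parts (a) and (c), the latter applied along subsequences, give the following.

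**Corollary 5.2.** *For every $\beta>0$ outside $\{1+1/D:D\in\mathcal D\}$,*
$$\ell_n(n^\beta)\to\mathbb E\Big[\operatorname{Var}(y\mid\tau)\,\mathbf 1\Big\{\beta<1+\tfrac1{D(\tau)}\Big\}\Big].\tag{3}$$
*With noisy labels and $t_n\to\infty$, the transferred predictor converges to $f^\star$ if and only if $t_n=o(n^{1+1/D})$ for every $D\in\mathcal D$. If $\mathcal D$ is unbounded, this condition reads $t_n\le n^{1+o(1)}$.*

The first implication is a guarantee for training on small graphs. Stopping at $t_n=n$ is asymptotically optimal for every local limit and every target, and the training size needed for a given accuracy does not grow with $N$. No larger power of $n$ works for all limits.

The second implication concerns extrapolation. Late learning curves on graphs of different sizes agree when plotted against $\log t/\log n$. At equal times they need not agree. For instance, at $t=n^{5/2}$ the loss on $n$ nodes has vanished, while the loss on $n^3$ nodes is still at the Bayes risk.

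The steps of (3) correspond to bands in the spectrum. Let $P_D$ be the coordinate projection onto the nodes of dimension $D$, and list eigenvalues in decreasing order.

**Theorem 5.3.** *Under Assumption 3.1, the following hold.*

*(a) Let $a_n\to\infty$ with $a_n=n^{o(1)}$. Let $\Pi_D$ be the spectral projection of $K/n$ onto the interval $[\,n^{-1-1/D}/a_n,\ a_nn^{-1-1/D}\,]$. Then, for $D\in\mathcal D$,*
$$\tfrac1n\|\Pi_D-P_D\|_F^2\to0\quad\text{in probability.}$$
*In particular, the fraction of eigenvalues in this band tends to $\mathbb P(D(\tau)=D)$.*

*(b) For fixed $j$ and $t$, we have $\lambda_j(K/n)\to\lambda_j(\Theta_\mu)$, and $f_t\to(I-e^{-t\Theta_\mu})f^\star$ in $L^2(\mu)$, both in probability.*

*(c) If $D_{\max}=\sup\mathcal D$ is finite, then $\lambda_j(\Theta_\mu)\asymp j^{-1-1/D_{\max}}$. Otherwise the eigenvalues are summable, but are not $O(j^{-1-\varepsilon})$ for any $\varepsilon>0$.*

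The proof is in Appendix D. When $L=1$, the dimension of $v$ is $p(1+\deg v)$, so the GNTK spectrum reveals the degree distribution.

We now let degrees grow. Let $W$ be a Lipschitz graphon bounded away from $0$ and $1$, and let $\xi:[0,1]\to[-1,1]^p$ be Lipschitz and nonconstant. Draw independent uniform $u_v\in[0,1]$ and set $x_v=\xi(u_v)$. Join $v$ and $w$ independently with probability $(d/n)W(u_v,u_w)$, where $d=n^\alpha$ and $0<\alpha\le1$.

Define $Z_l^W(u)$, $\Psi_l^W(u)$ and $\Phi^W(u)$ by (1), with $S$ replaced by
$$S^Wh(u)=\frac{\int W(u,u')h(u')\,du'}{\int W(u,u')\,du'}.$$
Given the latent variables and the graph, let the labels be independent with means $f^\star(u_v)$. We assume that $f^\star(u)=\langle b,\phi(Z_L^W(u))\rangle$ for some vector $b$, so the target is a readout of the wide graphon network.

**Theorem 5.4.** *In this model, for every $\varepsilon>0$, the following hold in probability.*

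*(a) All but $o(n)$ eigenvalues of $K/n$ lie between $n^{-1-\alpha/2-\varepsilon}$ and $n^{-1-\alpha/2+\varepsilon}$.*

*(b) If $t_n\to\infty$ and $t_n\le n^{1+\alpha/2-\varepsilon}$, then $\frac1n\sum_v(f_{t_n}(\tau_v)-f^\star(u_v))^2\to0$. If $t_n\ge n^{1+\alpha/2+\varepsilon}$, then $\ell_n(t_n)\to0$.*

*(c) If $t_n\to\infty$ and $t_n\le n^{3\alpha/2-\varepsilon}$, then $f_{t_n}-f^\star\to0$ at a random node of an independent sample of any size $N\ge n$.*

The proof is in Appendix E. For dense graphs, $\alpha=1$ and both exponents equal $3/2$. The graphon kernel has eigenvalues $O(j^{-2})$, so it understates the bulk eigenvalues of a dense sample by a factor of at least $n^{1/2-o(1)}$. The difference comes from the random edges, which let the network tell apart nodes that are almost identical in the graphon.

## 6. Examples

**Contextual block models.** Take a symmetric two-community block model of mean degree $\bar d$, with features drawn according to the community and the community as label. Then $f^\star$ is the posterior mean computed by $L$ rounds of belief propagation. By Thm. 5.1, the sign of the trained GNN attains the accuracy of that algorithm without knowing the model parameters. For $L=1$, a fraction $e^{-\bar d}\bar d^{\,k}/k!$ of the eigenvalues has order $n^{-1-1/(p(k+1))}$.

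**Grids.** On large square grids, almost every node has $|B_L(v)|=2L^2+2L+1$. There is a single step, at the exponent $1+1/(p(2L^2+2L+1))$. Deeper networks therefore memorize sooner.

**Cospectral graphs.** Training on many independent signals on one graph is the same as training on disjoint copies of it. The star $K_{1,4}$ has the same adjacency spectrum as a four-cycle together with an isolated node. For $L=p=1$, copies of the first graph give bands of order $n^{-6/5}$ and $n^{-3/2}$. Copies of the second give $n^{-4/3}$ and $n^{-2}$.

## 7. Conclusions

A wide ReLU GNN trained on one sparse graph learns the optimal local predictor and transfers it to larger graphs. The sizes of the receptive fields determine when this ends, the order in which nodes are memorized, and the bands of the kernel spectrum.

The results are asymptotic. They concern infinite width, the aggregation rule of Sec. 3.1 and, in the sparse case, features with densities. We have not determined the profile of the loss inside a critical window. For dense graphs, we leave open whether transfer survives memorization.

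## A. Geometry of the GNTK

Constants $c,C>0$ may depend on the model and on the shape under consideration, but never on $n$. For a vector $Z$, write $z=Z/\|Z\|$. We abbreviate $Z(\tau_v)=Z_L(v)$.

The projection of $\phi(Z)$ onto linear functions of $g$ is $g(Z)/2$. This and the Gaussian orthant formula give
$$
\tfrac12\|Z-Z'\|\le\|\phi(Z)-\phi(Z')\|\le\|Z-Z'\|,\qquad
\langle\phi'(Z),\phi'(Z')\rangle=\tfrac14+\tfrac1{2\pi}\arcsin\langle z,z'\rangle.\tag{4}
$$
In particular, $\|\phi'(Z)-\phi'(Z')\|^2$ is $1/\pi$ times the angle between $Z$ and $Z'$. It is at most $C\|Z-Z'\|$ when both norms are at least $1$.

Over all graphs, the vectors $Z_l(v)$ lie in a compact set $\mathcal K_l$ on which the first coordinate is $1$. This follows by induction, since the closed convex hull of $\phi(\mathcal K_{l-1})\cup\{0\}$ is compact. The vectors $\Psi_l$ and $\Phi$ are uniformly bounded. Induction on (1) also gives
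$$\|Z_l(u)-Z_l(v)\|\ge2^{-l}|x_u-x_v|.\tag{5}$$
Similarly, if $\tau$ and $\tilde\tau$ have the same shape and corresponding features differ by at most $\delta$, then
$$\|\Phi(\tau)-\Phi(\tilde\tau)\|^2\le C\delta.\tag{6}$$

**Lemma A.1.** *There is $c_0>0$ with the following property. For each integer $m\ge1$ there are a number $\gamma_m\ge cm^{-1/2}$ and a positive semidefinite kernel $\kappa_m$ with unit diagonal such that*
$$\Theta\succeq\gamma_m\kappa_m,\qquad|\kappa_m(\tau,\tilde\tau)|\le\exp\big(-4c_0m\|Z(\tau)-Z(\tilde\tau)\|^2\big).$$

*Proof.* One coordinate of $\Psi_L$ equals $1$, so $\Theta$ dominates the second kernel in (4). That kernel equals $\frac14+\sum_{j\text{ odd}}b_j\langle z,z'\rangle^j$ with $b_j\asymp j^{-3/2}$, and every term is positive semidefinite. Let $\gamma_m\kappa_m$ be the sum over odd $j\ge m$, with $\gamma_m$ the sum of those coefficients.

The first coordinate $z_1$ of $z$ is bounded below, and $Z=z/z_1$. Hence $\|z-z'\|\ge c\|Z-Z'\|$ and $\|z+z'\|\ge c$. Therefore $|\langle z,z'\rangle|\le1-4c_0\|Z-Z'\|^2$ for some $c_0>0$. ∎

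**Lemma A.2.** *If $\nu$ is a finite signed measure on $\mathcal K_l$ and $\int\phi\,d\nu=0$, then $\nu=0$.*

*Proof.* We have $\phi(Z)=\|Z\|\sigma(g(z))$, and every even Hermite coefficient of the ReLU is nonzero. Projecting onto the Wiener chaoses gives $\int\|Z\|\,z^{\otimes j}\,d\nu=0$ for all even $j\ge0$. So the measure $\|Z\|\nu$ annihilates the algebra generated by constants and the products $\langle a,z\rangle\langle a',z\rangle$. Since $z_1>0$, this algebra separates the points of $\mathcal K_l$. The Stone–Weierstrass theorem gives $\nu=0$. ∎

The next lemma says that message passing preserves all $D(\tau)$ degrees of freedom of a receptive field.

**Lemma A.3.** *The map $\tau\mapsto Z(\tau)$ is injective on receptive fields whose nodes have distinct features. For each such $\tau$,*
$$
C(\tau):=\sup_{n,\ u\in G_n,\ \lambda>0}\ \lambda^{D(\tau)/2}\ \mathbb E\exp\big(-\lambda\|Z(\tau_u)-Z(\tau)\|^2\big)<\infty .
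$$

*Proof. Step 1: one layer.* Fix a node $v$ whose neighbors $v_1,\dots,v_k$ have distinct vectors $Y_i=Z_{l-1}(v_i)$. Let $u$ be a node of any graph, and put $\delta=\|Z_l(u)-Z_l(v)\|$. We claim that if $\delta$ is small enough, then $\deg u=k$ and the neighbors of $u$ can be ordered so that $h_i=Z_{l-1}(u_i)-Y_i$ satisfies $\|h_i\|\le C\delta$. The constants depend only on the $Y_i$.

By Lemma A.2, the map $\nu\mapsto\int\phi\,d\nu$ is injective on the weakly compact set of subprobability measures on $\mathcal K_{l-1}$. It is continuous, so its inverse is continuous. As $\delta\to0$, the measure $\sum_wS_{uw}\delta_{Z_{l-1}(w)}$ therefore tends to $(1+k)^{-1}\sum_i\delta_{Y_i}$. Its mass is $\deg u/(1+\deg u)$, which forces $\deg u=k$. The atoms then converge, so $h_i\to0$ for a suitable ordering.

We have $|\sigma(a+b)-\sigma(a)-\mathbf 1_{a>0}b|\le|b|\mathbf 1_{|a|\le|b|}$. Hence, in $L^2$,
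$$\sum_i\big(\phi(Y_i+h_i)-\phi(Y_i)\big)=\sum_i\phi'(Y_i)\,g(h_i)+o\Big(\sum_i\|h_i\|\Big).$$
The left side has norm at most $(1+k)\delta$. It remains to show that the sum on the right has norm at least $c\sum_i\|h_i\|$.

Write $h_i=h_i'+h_i''$, with $h_i'\in E=\operatorname{span}(Y_1,\dots,Y_k)$ and $h_i''\perp E$. The two contributions are orthogonal in $L^2$. The $Y_i$ are pairwise nonparallel, so the hyperplanes $Y_i^\perp\cap E$ are distinct.

- The gradient of $w\mapsto\sum_i\mathbf 1\{\langle w,Y_i\rangle>0\}\langle w,h_i'\rangle$ jumps by $h_i'$ across the $i$th hyperplane. The first contribution is thus an injective linear function of $(h_i')\in E^k$, and is bounded below because $E$ has finite dimension.
- The indicators $\phi'(Y_i)$ are linearly independent, since they jump on distinct hyperplanes. The second contribution therefore has squared norm $\sum_{i,j}\langle\phi'(Y_i),\phi'(Y_j)\rangle\langle h_i'',h_j''\rangle\ge c\sum_i\|h_i''\|^2$.

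This proves the claim.

*Step 2: all layers.* Let $\delta=\|Z(\tau_u)-Z(\tau)\|$ be small. By (5), Step 1 applies successively at layers $L,L-1,\dots,1$ along the walks from the root of $\tau$. It gives a bijection between the walks of length at most $L$ from that root and those from $u$. Corresponding features differ by at most $C\delta$, where $C$ now depends on $\tau$.

When $\delta=0$, the two fields have the same feature sequences along walks. For fields with distinct features, these sequences determine the field. This proves injectivity.

For small $\delta>0$, the bijection shows that $|B_L(u)|\le C$. It also shows that $B_L(u)$ contains $D(\tau)/p$ distinct nodes whose features lie within $C\delta$ of the respective features of $\tau$. Features are independent with bounded densities, so a union bound gives
$$\mathbb P\big(\|Z(\tau_u)-Z(\tau)\|\le\delta\big)\le C\delta^{D(\tau)}.$$
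After enlarging $C$, this holds for all $\delta$. Integrating it proves the lemma. ∎

Features are almost surely distinct under $\mu$, and we record two consequences. First, $C(\tau_o)$ is tight, by convergence in total variation.

Second, the functions $\langle f,\Phi(\cdot)\rangle$ are dense in $L^2(\mu)$. Indeed, if $h$ is orthogonal to all of them, then $\int h\,\phi(Z(\tau))\,d\mu=0$. By Lemma A.2, the image of the measure $h\mu$ under $Z$ vanishes. Since $Z$ is a Borel injection on a set of full measure, $h=0$.

## B. Estimates on the Training Dynamics

Put $s=t/n$ and $\Lambda=\sum_v\Phi_v\otimes\Phi_v$. The solution of (2) is $f_t=\psi(\Lambda)\sum_vy_v\Phi_v$, where $\psi(x)=(1-e^{-sx})/x$. Since $x\psi(x)^2\le s$,
$$\|f_t\|^2\le s|y|^2\le t.\tag{7}$$

The pairs $(\tau_v,y_v)$ are independent for nodes at mutual distance greater than $2R$. By tightness, all but $o(n^2)$ pairs of nodes are that far apart. A variance computation gives, for every bounded measurable Hilbert-valued $h$,
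$$\frac1n\sum_vh(\tau_v,y_v)\to\mathbb E\,h(\tau,y)\quad\text{in probability.}\tag{8}$$

We also use a coloring. For any $M$, the nodes with $|B_{2R}(v)|\le M$ can be colored greedily with $M$ colors, so that nodes of equal color are more than $2R$ apart. The data in each color class are independent. The uncolored fraction is small when $M$ is large.

Fix a shape $\Gamma$ of dimension $D$. Let $V_\Gamma$ be the set of nodes of that shape and $P_\Gamma$ the corresponding projection. Represent each field of this shape by its lexicographically least feature vector in $[-1,1]^D$. A grid then partitions these fields into at most $J$ *cells* of diameter at most $CJ^{-1/D}$.

**Lemma B.1.** *There is a projection $Q\le P_\Gamma$ with $\operatorname{rank}(P_\Gamma-Q)\le J$ and $\operatorname{tr}(QKQ)\le CnJ^{-1/D}$. Consequently, $\lambda_{2J+1}(P_\Gamma KP_\Gamma)\le CnJ^{-1-1/D}$.*

*Proof.* Let $Q$ project onto the vectors supported on $V_\Gamma$ that sum to zero over the nodes of each cell. Then $\operatorname{tr}(QKQ)$ is the sum of the squared distances from each $\Phi_v$ to its cell average, and (6) bounds this sum. By interlacing, $\lambda_{2J+1}(P_\Gamma KP_\Gamma)\le\lambda_{J+1}(QKQ)\le\operatorname{tr}(QKQ)/J$. ∎

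**Lemma B.2.** *Suppose $s/n^{1/D}\to\infty$. There is a random set $V'$, consisting of all but $o_{\mathbb P}(n)$ of the nodes of dimension $D$, whose projection $P'$ satisfies $\|e^{-sK}P'\|\to0$.*

*Proof.* The norm decreases with $s$, so we may take $s$ finite. Put $m=\lceil sn^{1/D}\rceil$. Then $nm^{-D/2}\to0$ and $\gamma_ms\to\infty$. Define
$$E_v=\sum_{u\ne v}\exp\big(-c_0m\|Z(\tau_u)-Z(\tau_v)\|^2\big).$$

We claim that $E_o\mathbf 1\{D(\tau_o)=D\}\to0$ in probability. Fields of nodes outside $B_{2L}(o)$ are independent of $\tau_o$, given $o$. By Lemma A.3, their terms have total conditional mean at most $C\,C(\tau_o)\,nm^{-D/2}$. Each remaining term has mean $O(m^{-p/2})$ by (5), and the number of such terms is tight. This proves the claim.

Choose $\varepsilon_n\to0$ slowly enough that $V'=\{v:D(\tau_v)=D,\ E_v\le\varepsilon_n\}$ omits only $o_{\mathbb P}(n)$ nodes of dimension $D$. Let $H$ be the Gram matrix of $\kappa_m$. The absolute column sums of $(H-I)P'$ are at most $\varepsilon_n$.

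For row $u$, let $v^*\in V'\setminus\{u\}$ have the nearest embedding to $Z(\tau_u)$. Every other $v\in V'\setminus\{u\}$ satisfies $\|Z(\tau_v)-Z(\tau_{v^*})\|\le2\|Z(\tau_v)-Z(\tau_u)\|$. So the absolute row sum is at most $1+E_{v^*}\le2$. The Schur test gives $\|(H-I)P'\|^2\le2\varepsilon_n$ and $\|P'HP'\|\le2$.

Finally, $0\preceq\gamma_mH\preceq K$ yields
$$\|e^{-sK}HP'\|^2\le\|e^{-sK}He^{-sK}\|\,\|P'HP'\|\le\frac{2\,\|Ke^{-2sK}\|}{\gamma_m}\le\frac2{\gamma_ms}\to0.$$
Since $P'=HP'-(H-I)P'$, the lemma follows. ∎

Write $\bar f$ for $f$ clipped to $[-2,2]$.

**Lemma B.3.** *Let $\Gamma$ have dimension $D$, and let $t_n=o(T_D)$. Let $\mathcal L_v(f)$ denote either $(y_v-\bar f(\tau_v))^2$ or $(f^\star(\tau_v)-\bar f(\tau_v))^2$. Then*
$$\mathbb E\sup_{\|f\|^2\le t_n}\Big|\frac1n\sum_{v\in V_\Gamma}\big(\mathcal L_v(f)-\mathbb E\mathcal L_v(f)\big)\Big|\to0.$$

*Proof.* The losses are bounded, so by the coloring it suffices to treat one class $I\subseteq V_\Gamma$ of independent nodes. Symmetrization and contraction reduce the claim to
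$$\mathbb E\sup_{\|f\|^2\le t_n}\Big|\sum_{v\in I}\epsilon_v\bar f(\tau_v)\Big|=o(n),$$
where the $\epsilon_v$ are independent random signs.

Condition on the data and take $J=\lceil\varepsilon n\rceil$. The vectors $(f(\tau_v))_{v\in V_\Gamma}$ form an ellipsoid with squared semiaxes $t_n\lambda_j(P_\Gamma KP_\Gamma)$. By Lemma B.1, they all lie within distance $(Ct_nnJ^{-1-1/D})^{1/2}=o(\sqrt n)$ of one subspace of dimension at most $2J$. Clipping does not increase distances, so replacing each vector by its projection changes the sum by $o(n)$.

The clipped subspace has pseudodimension at most $2J$. A uniformly bounded class of pseudodimension $k$ has expected Rademacher supremum at most $C\sqrt{kn}$ on at most $n$ points, by Dudley's entropy bound and Haussler (1995). This gives $C\sqrt\varepsilon\,n+o(n)$. Let $\varepsilon\to0$. ∎

**Lemma B.4.** *For any vector $\Phi$, we have $\langle f_t,\Phi\rangle=\sum_vw_vy_v$, with weights that do not depend on the labels. If $q$ training nodes satisfy $\|\Phi-\Phi_v\|^2\le\delta$, then*
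$$\Big\|\Phi-\sum_vw_v\Phi_v\Big\|^2\le\delta+\frac1{qs},\qquad|w|^2\le2s\Big(\delta+\frac1{qs}\Big).$$

*Proof.* The weights are $w_v=\langle\Phi_v,\psi(\Lambda)\Phi\rangle$. The two left sides equal $\|e^{-s\Lambda}\Phi\|^2$ and $\langle\Phi,\Lambda\psi(\Lambda)^2\Phi\rangle$. Use $e^{-2x}\le1/(1+x)$ and $(1-e^{-x})^2/x\le2/(1+x)$, together with
$$\langle\Phi,(I+s\Lambda)^{-1}\Phi\rangle=\min_a\Big\{\Big\|\Phi-\sum_va_v\Phi_v\Big\|^2+\frac{|a|^2}s\Big\}.$$
Take $a$ uniform on the $q$ given nodes. The case $s=\infty$ follows by passing to the limit. ∎

## C. Proof of Learning, Transfer and Memorization

*Proof of Thm. 5.1.* The test field is independent of the training data, and its law tends to $\mu$ in total variation. We may therefore assume $\tau'\sim\mu$. Write $f=f_{t_n}$ and $s=t_n/n$.

**Part (b).** By Lemma B.2, $|P'e^{-sK}y|\le\|e^{-sK}P'\|\sqrt n=o(\sqrt n)$. The residual thus tends to zero at all but $o_{\mathbb P}(n)$ nodes of dimension $D$.

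**Part (a).** Let $\ell^\star=\mathbb E[(y-f^\star(\tau))^2\mathbf 1\{\tau\in A\}]$, which is the claimed limit of the loss. We bound the training loss from both sides.

For the upper bound, fix $\varepsilon>0$. By Appendix A, there is a vector $h$ with $\|h-f^\star\|_{L^2(\mu)}^2\le\varepsilon$. Let $\mathbf h=(h(\tau_v))_v$. Then
$$|e^{-sK}\mathbf h|^2=\langle h,\Lambda e^{-2s\Lambda}h\rangle\le\|h\|^2/s=o(n).$$
Split $y-\mathbf h$ into its parts on the nodes with $\tau_v\in A$ and with $\tau_v\notin A$. The entries of both parts are bounded. Since $t_n$ is noncritical, the nodes outside $A$ have, up to an arbitrarily small fraction, one of finitely many dimensions to which Lemma B.2 applies. Hence $e^{-sK}$ maps the second part to a vector of norm $o_{\mathbb P}(\sqrt n)$. It does not increase the norm of the first part. By (8),
$$\ell_n(t_n)\le\mathbb E\big[(y-h(\tau))^2\mathbf 1\{\tau\in A\}\big]+o_{\mathbb P}(1)\le\ell^\star+\varepsilon+o_{\mathbb P}(1).\tag{9}$$

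For the lower bound, note that clipping reduces each training error. By (7), Lemma B.3 applies to $f$ on each shape in $A$. Finitely many shapes carry all but an arbitrarily small mass, and the clipped losses are bounded. Using also convergence in total variation, we obtain
$$
\ell_n(t_n)\ge\frac1n\sum_{\tau_v\in A}\big(y_v-\bar f(\tau_v)\big)^2
=\ell^\star+\int_A(\bar f-f^\star)^2\,d\mu+o_{\mathbb P}(1).\tag{10}
$$

Since $\varepsilon$ is arbitrary, (9) and (10) show that $\ell_n(t_n)\to\ell^\star$ and $\int_A(\bar f-f^\star)^2d\mu\to0$. The second loss in Lemma B.3 then gives $\frac1n\sum_{\tau_v\in A}(\bar f(\tau_v)-f^\star(\tau_v))^2\to0$. Finally, $|f^\star|\le1$, so $|\bar f-f^\star|<1$ implies $\bar f=f$. This proves (a) for both test and training nodes.

**Part (c).** We show that, with probability bounded below, one training label has a nonvanishing weight in $f(\tau')$.

Let $r=n^{-1/D}$ and $m=\lceil r^{-2}\rceil$. For large $n$ we have $s\ge c_1/r$ and $\gamma_m\ge c_2r$. Choose a set $\Omega$ of fields with one shape of dimension $D$, such that $\mu(\Omega)>0$ and $C(\tau)$ is bounded on $\Omega$. Partition this shape into $J\le C\varepsilon^{-D}n$ cells of diameter at most $\varepsilon r$. With $C$ the constant in (6), fix $\varepsilon>0$ and an integer $q$ such that
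$$C\varepsilon+\frac1{c_1q}\le\frac{c_2}4.$$
Let $\mathcal E$ be the event that $\tau'\in\Omega$ and that its cell contains at least $q$ training fields.

We first show that $\mathbb P(\mathcal E)\ge p_0$ for some $p_0>0$ and all large $n$. For a large fixed $M$, some color class $I$ has
$$\nu:=\frac1n\sum_{v\in I}\mathbb P(\tau_v\in\cdot\,\cap\Omega)$$
of total mass at least a constant $c_3>0$. Call a cell *heavy* if its $\nu$-mass is at least $c_3/(2J)$. Heavy cells carry $\nu$-mass at least $c_3/2$. The law of $\tau_o$ dominates $\nu$, so their intersection with $\Omega$ has $\mu$-mass at least $c_3/2-o(1)$.

The number of nodes of $I$ in a given heavy cell is a sum of independent Bernoulli variables. Each has mean $O(1/n)$, and the total mean is bounded below. By Poisson approximation, this number is at least $q$ with probability bounded below. This gives $p_0$.

Let $w$ be the weights of Lemma B.4 for $\Phi(\tau')$. On $\mathcal E$,
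$$
\gamma_m\Big(1-\sum_vw_v\kappa_m(\tau',\tau_v)\Big)^2\le\Big\|\Phi(\tau')-\sum_vw_v\Phi_v\Big\|^2\le C\varepsilon r+\frac r{c_1q}\le\frac{\gamma_m}4.
$$
The first inequality uses $\Theta\succeq\gamma_m\kappa_m$ and Cauchy–Schwarz against the unit vector $\kappa_m(\tau',\cdot)$. It follows that $\sum_vw_v\kappa_m(\tau',\tau_v)\ge1/2$.

For $\tau'\in\Omega$, Lemmas A.1 and A.3 bound the conditional mean of $\sum_v|\kappa_m(\tau',\tau_v)|$ by $Cnm^{-D/2}\le C$. By Markov's inequality, with probability at least $p_0/2$ the event $\mathcal E$ holds and this sum is at most $2C/p_0$. In that case some node $v$ has $|w_v|\ge p_0/(4C)$.

This event and this node are determined by $\tau'$ and the training features. Condition on these and on the other labels. Then $f(\tau')-f^\star(\tau')=w_v(y_v-a)$ for a fixed number $a$. If $y_v\in[-1,1]$ has variance at least $\varsigma^2$, then $\mathbb P(|y_v-a|\ge\varsigma/2)\ge3\varsigma^2/16$ for every $a$. The noise assumption supplies such a $\varsigma>0$, which proves (c). ∎

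## D. Proof of the Spectral Laws

*Proof of Thm. 5.3.* **Part (a).** Take $s=a_nn^{1/D}$ in Lemma B.2. Then
$$\|\mathbf 1\{K<1/s\}P_D\|_F^2\le e^2\|e^{-sK}P_D\|_F^2=o_{\mathbb P}(n).$$
There are finitely many shapes of dimension $D$. For each of them, Lemma B.1 with $J=\lceil\varepsilon n\rceil$ gives
$$\|\mathbf 1\{K>a_nn^{-1/D}\}P_\Gamma\|_F^2\le J+\frac{\operatorname{tr}(QKQ)}{a_nn^{-1/D}}\le\varepsilon n+o(n).$$
Hence $\|(I-\Pi_D)P_D\|_F^2=o_{\mathbb P}(n)$ for every $D$.

For fixed $D'\ne D$, the two bands are eventually disjoint. Therefore $\|\Pi_DP_{D'}\|_F^2\le\|(I-\Pi_{D'})P_{D'}\|_F^2=o_{\mathbb P}(n)$. Tightness of the dimensions gives $\|\Pi_D(I-P_D)\|_F^2=o_{\mathbb P}(n)$. The claim follows from
$$\|\Pi_D-P_D\|_F^2=\|(I-\Pi_D)P_D\|_F^2+\|\Pi_D(I-P_D)\|_F^2.$$

**Part (b).** By (8), $\Lambda/n\to\mathbb E[\Phi\otimes\Phi]$ in Hilbert–Schmidt norm. These two operators have the same nonzero eigenvalues as $K/n$ and $\Theta_\mu$, respectively. Also $\frac1n\sum_vy_v\Phi_v\to\mathbb E[f^\star\Phi]$. So the coefficients of the linear equation (2) converge, and its solution converges at each fixed time.

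**Part (c).** Fix $D\in\mathcal D$, and take $\Omega$ as in Appendix C. The operator with kernel $\kappa_m$ on $L^2(\Omega,\mu)$ has trace $\mu(\Omega)$. The bound of Lemma A.3 passes to the limit $\mu$, so the Schur test bounds the norm of this operator by $Cm^{-D/2}$. Thus
$$\sum_{j>J}\lambda_j(\Theta_\mu)\ge\gamma_m\big(\mu(\Omega)-CJm^{-D/2}\big)\ge cJ^{-1/D},$$
where $m$ is a large constant multiple of $J^{2/D}$. The eigenvalues are summable because $\Phi$ is bounded. This settles the case of unbounded $\mathcal D$.

If $D_{\max}<\infty$, partition the finitely many shapes into at most $J$ cells in total. Project $\Phi$ onto the span of one representative from each cell. By (6),
$$\sum_{j>J}\lambda_j(\Theta_\mu)\le CJ^{-1/D_{\max}}.$$
The eigenvalues decrease, so these matching tail bounds imply $\lambda_j(\Theta_\mu)\asymp j^{-1-1/D_{\max}}$. ∎

## E. Proof for Graphs Sampled from a Graphon

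We use two classical inequalities.

- Bernstein's inequality in Hilbert space (Pinelis, 1994). Let $X_i$ be independent and centered, with $\|X_i\|\le B$ and $\sum_i\mathbb E\|X_i\|^2\le V$. Then $\mathbb P(\|\sum_iX_i\|>x)\le2\exp(-x^2/(2V+2Bx))$.
- Esseen's inequality (Esseen, 1966). A random vector $Y\in\mathbb R^k$ lies in any given ball of radius $\varrho$ with probability at most $C_k\varrho^k\int_{|\theta|\le1/\varrho}|\mathbb Ee^{i\theta\cdot Y}|\,d\theta$.

*Proof of Thm. 5.4.* **Step 1: comparison with the graphon.** Let $\eta=\sqrt{(\log n)/d}$, and let $h$ be a bounded Hilbert-valued function on $[0,1]$. Condition on $u_v$ and apply Bernstein's inequality to $\deg v$ and to $\sum_{w\sim v}h(u_w)$. With probability tending to one, all degrees are at most $2d$ and
$$\max_v\Big\|\sum_wS_{vw}h(u_w)-S^Wh(u_v)\Big\|\le C\eta.$$
Apply this to the graphon functions aggregated in (1). The rows of $S$ sum to at most one, so (4) and induction give
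$$\max_v\|Z_L(v)-Z_L^W(u_v)\|\le C\eta,\qquad\max_v\|\Phi_v-\Phi^W(u_v)\|^2\le C\eta.\tag{11}$$
The same bounds hold on the test graph, since $N\ge n$.

The Lipschitz assumptions give $\|\Phi^W(u)-\Phi^W(u')\|^2\le C|u-u'|$. As in Appendix D, this also shows that the graphon kernel has eigenvalues $O(j^{-2})$.

**Step 2: before memorization.** Let $t=t_n\to\infty$ and $a=\eta+t^{-1/2}$. The empirical distribution function of the $u_v$ has uniform error $O_{\mathbb P}(n^{-1/2})=o_{\mathbb P}(\eta)$. So every subinterval of $[0,1]$ of length $a$ contains at least $na/2$ of them.

Let $\Phi$ be the feature vector of any training or test node. By (11), Lemma B.4 applies with $\delta=Ca$ and $q\ge na/2$. It gives
$$\Big\|\Phi-\sum_vw_v\Phi_v\Big\|^2\le Ca,\qquad|w|^2\le\frac{Cta}n.\tag{12}$$
Decompose the labels as $y_v=\langle(b,0),\Phi_v\rangle+e_v+\zeta_v$. Here $\zeta_v=y_v-f^\star(u_v)$ is conditionally independent centered noise, and $|e_v|\le C\eta$ by (11).

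On the training graph, the map $I-e^{-sK}$ is a contraction, so the $e_v$ contribute $O(\eta^2)$ to the mean squared error. By (12), the conditional expectation of that error is at most
$$C\Big(a+\frac{ta}n\Big)=C\Big(a+\frac{t\eta}n+\frac{\sqrt t}n\Big).$$
This tends to zero for $t\le n^{1+\alpha/2-\varepsilon}$, which proves the first half of (b).

At a test node, use $|\sum_vw_ve_v|^2\le C|w|^2n\eta^2$ and $n\eta^2\ge1$. The conditional mean squared error is at most $C(a+t\eta^3+\sqrt t\,\eta^2)$. This tends to zero for $t\le n^{3\alpha/2-\varepsilon}$, which proves (c).

Now take $t=n^{1+\alpha/2-\varepsilon}$ with $\varepsilon$ small. Each diagonal entry of $I-e^{-sK}$ is the weight of a node in its own prediction, and tends to zero uniformly by (12). The trace is therefore $o(n)$. So only $o(n)$ eigenvalues of $K/n$ exceed $1/t$. This is the upper bound in (a).

**Step 3: random edges separate the nodes.** Fix $0<\varepsilon'<\alpha/2$ and an integer $k>3/\varepsilon'$. The function $\xi$ takes infinitely many values, so by Lemma A.2 the vectors $\phi(Z_0^W(u))$ span an infinite-dimensional space. They depend continuously on $u$. Hence there is a projection $\pi$ onto $\mathbb R^k$ such that $\chi(u)=\pi\phi(Z_0^W(u))$ has a positive definite second moment matrix.

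With probability tending to one, $\sum_w\chi(u_w)\chi(u_w)^\top\succeq cnI$, even after any two terms are deleted. Condition on such latent variables. Fix $v\ne v'$, and condition also on the edges at $v'$, which determine $Z_1(v')$.

Let $Y=\sum_{w\sim v}\chi(u_w)$. The remaining edge probabilities lie in $[cd/n,1-c]$, so
$$|\mathbb Ee^{i\theta\cdot Y}|\le e^{-cd|\theta|^2}\qquad\text{for }|\theta|\le c.$$
For each value of $\deg v\le2d$, the event $\|Z_1(v)-Z_1(v')\|\le d^{-1/2}n^{-\varepsilon'}$ places $Y$ in a fixed ball of radius $\varrho=3d^{1/2}n^{-\varepsilon'}\to\infty$. By Esseen's inequality, this has probability at most $C\varrho^kd^{-k/2}\le Cn^{-k\varepsilon'}$.

Take a union bound over the at most $n^3$ choices of $v$, $v'$ and $\deg v$, and apply (4). With probability tending to one,
$$\min_{v\ne v'}\|Z_L(v)-Z_L(v')\|\ge\rho:=2^{-L}n^{-\alpha/2-\varepsilon'}.$$
For $m=\lceil\rho^{-2}\log^2n\rceil$, the Gram matrix of $\kappa_m$ has off-diagonal row sums $o(1)$. Lemma A.1 then gives
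$$K\succeq\tfrac12\gamma_mI\succeq\frac{c\rho}{\log n}\,I.$$
Choosing $\varepsilon'<\varepsilon$ proves the lower bound in (a). Since $\ell_n(t)\le e^{-2t\lambda_{\min}(K)/n}$, it also proves the second half of (b). ∎
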